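# Individual Selection as Variable Selection: Penalized Q-Learning in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Summary**

Penalized Q-learning (PQ-learning) puts its penalty on each patient's fitted treatment effect rather than on the regression coefficients. We ask how many irrelevant tailoring variables such a penalty can remove. The number can be proportional to the sample size $n$, even after an unknown change of coordinates.

We consider a correctly specified linear model for a randomized last stage, sub-Gaussian data, a suitably tuned SCAD-type penalty, and covariates that are well spread among the non-responders. Suppose that nonzero effects are bounded away from zero, few directions are relevant, and the dimension is at most a small multiple of $n$. Then, with high probability, the criterion is convex and its minimizer equals the oracle estimator. If the errors are homoscedastic and the main effects include the first-stage design, first-stage Wald inference is valid, while the hard-max estimator is inconsistent in proportional dimension.

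For independent symmetric noise variables and main effects of fixed dimension, we compute the critical ratio of dimension to sample size. Below it, PQ-learning with a sufficiently mild concavity equals the oracle. Above it, PQ-learning is inconsistent. As the effect size and the penalty level grow, this ratio tends to the fraction of non-responders. With Gaussian noise variables and an unknown rotation, no estimator is consistent beyond that fraction.

## 1 Introduction

Q-learning estimates a dynamic treatment regime by regressions that run backwards in time. Patients for whom the last treatment has no effect, whom we call non-responders, make the earlier estimators non-regular (Robins, 2004; Chakraborty et al., 2010). Song, Wang, Zeng and Kosorok (2015) introduced PQ-learning to identify these patients. Its individual selection step adds one penalty term per patient to the least squares criterion. They established its oracle property in fixed dimension, for tailoring variables with finite support.

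Their analysis of the STAR\*D trial shows a side effect. The coefficients of two unimportant interactions fall from 0.535 and 0.278 to 0.052 and 0.017, although no coefficient is penalized directly. For high-dimensional states, their discussion calls for individual selection to be combined with variable selection. We ask how much variable selection is achieved by individual selection alone, and we give three answers.

First, it can remove a number of variables proportional to $n$. We work with a randomized sub-Gaussian linear model, a SCAD-type penalty, and a spread condition on the non-responders' covariates. If small nonzero effects are infrequent, a noise level $\sigma$ and an effect size $\Delta$ permit a dimension of order $n\min(1,\Delta^2/\sigma^2)$, with no logarithmic loss (Theorem 1). If such effects are absent and few directions are relevant, the estimator is exactly the oracle estimator (Theorem 2). Under homoscedasticity and a nested first-stage design, this yields Wald inference even with proportionally many arbitrary main effects (Theorem 3). No coefficient vector needs to be sparse in the recorded coordinates.

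Second, the constant of proportionality can be computed when the irrelevant variables are independent symmetric noise and the main effects have fixed dimension (Theorem 4). It depends only on the penalty level, the error law and the fraction $\pi_0$ of non-responders. In particular, it is the same for binary and Gaussian noise variables.

Third, $\pi_0$ is the exact limit in that model. Every ratio below $\pi_0$ is reached by a convex PQ criterion once the effect size exceeds a constant. Above $\pi_0$, with Gaussian noise variables in unknown coordinates, no estimator is consistent at any fixed effect size (Theorem 5). So the patients who cause non-regularity are also the ones who make consistent estimation possible in this regime.

Section 2 describes the problem and earlier work. Section 3 treats selection and inference, and Section 4 gives the critical dimension. Section 5 is a discussion. The proofs are in the Appendix.

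## 2 The Statistical Problem in High Dimension

### 2.1 The Two-stage Model

We observe $n$ independent, identically distributed trajectories, whose law may depend on $n$. The history before the second treatment contains a first-stage design vector $Z$, a reward $R_1$, main-effect variables $B\in\mathbb R^q$ and tailoring variables $S\in\mathbb R^d$. The second treatment is $A\in\{-1,1\}$, and the final outcome is

$$Y=\beta_0^TB+A\tau+\epsilon,\qquad \tau=\psi_0^TS. \tag{1}$$

The first-stage target $\theta_0$ is the population least squares coefficient of $R_1+\beta_0^TB+|\tau|$ on $Z$. We write $\xi$ for the residual of that regression.

Given $(\hat\beta,\hat\psi)$, put $\hat\tau_i=\hat\psi^TS_i$. Q-learning obtains $\hat\theta$ by regressing $R_{1i}+\hat\beta^TB_i+|\hat\tau_i|$ on $Z_i$. Ordinary least squares in (1) gives the hard-max estimator $\hat\theta^{HM}$.

The Euclidean norm is $|\cdot|$, and $\operatorname{sgn}0=0$. For coefficients $h$ of $S$ and $b$ of $B$, we put $\|h\|^2=E(h^TS)^2$ and $\|b\|^2=E(b^TB)^2$. Bold capitals denote data matrices with one row per patient, except that $\mathbf A=\operatorname{diag}(A_i)$. The projection onto the columns of $\mathbf B$ is $\mathbf H$, and $\mathbf X=(\mathbf I-\mathbf H)\mathbf A\mathbf S$.

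### 2.2 Non-responders and Irrelevant Variables

Let $\mathcal N=\{i:\tau_i=0\}$ and $\pi_0=P(\tau=0)$. The linear relations satisfied by non-responders form the space

$$\mathcal L=\{h:\ h^TS=0\text{ almost surely on }\{\tau=0\}\}.$$

It contains $\psi_0$, and we call its elements the relevant directions. Put $k=\dim\mathcal L$ and $\rho(h)=\min_{\ell\in\mathcal L}\|h-\ell\|$.

A variable that enters none of these relations has coefficient zero throughout $\mathcal L$. An estimator that lies in $\mathcal L$ has therefore removed every such variable.

The oracle estimator $\hat\psi^o$ is the least squares estimator restricted to $\psi\in\mathcal L$. Whenever we prove that it is attained, the constraints $\psi^TS_i=0$, $i\in\mathcal N$, define exactly $\mathcal L$ with high probability. It is then also the oracle that knows which patients are non-responders.

### 2.3 Review of Existing Approaches

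Goldberg et al. (2013) extend PQ-learning to continuous covariates, and Laber et al. (2014) construct adaptive confidence intervals. Both work in fixed dimension. The softmax method of Whitehouse et al. (2025) allows non-responders and general regression estimators, but requires a regression error of order $o_p(n^{-1/4})$. Least squares does not achieve this when $d$ is proportional to $n$.

The high-dimensional methods of Shi et al. (2018), Zhu et al. (2019) and Cheng et al. (2026) penalize coefficients and assume sparsity in the given coordinates. When such coordinates are known, coefficient penalties can handle $d\gg n$. Our results concern the case in which they are not known.

The closest mathematical work is in sparse recovery. Spielman et al. (2012) and Demanet and Hand (2014) use $\ell_1$ minimization to find a sparse vector in a subspace, without outcome data. With an $\ell_1$ penalty and no main effects, individual selection has the form of the $\ell_1$–$\ell_2$ program of Mota et al. (2014). They bound the number of Gaussian measurements sufficient for exact recovery with prior information. In our problem the constraint subspace contains the signal, so the natural target is the oracle estimator, and the penalty must be flat at large values to reach it.

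Our threshold calculation uses the statistical dimension of Amelunxen et al. (2014) and the universality theorem of Oymak and Tropp (2018). We also use the small-ball idea of Mendelson (2015). For linear regression inference with proportionally many nuisance covariates, see Cattaneo et al. (2018).

## 3 Inference Based on Individual Selection

### 3.1 Estimation Procedure

Up to the scaling of the penalty, the criterion of Song et al. is

$$\frac12\sum_{i=1}^n(Y_i-\beta^TB_i-A_i\psi^TS_i)^2+\sum_{i=1}^np_\lambda(|\psi^TS_i|).$$

Minimizing over $\beta$ leaves

$$F(\psi)=\tfrac12|(\mathbf I-\mathbf H)\mathbf Y-\mathbf X\psi|^2+\sum_{i=1}^np_\lambda(|\psi^TS_i|). \tag{2}$$

Throughout, $\hat\psi$ is a global minimizer of $F$. We require the following of the penalty.

- **A1.** The function $p_\lambda$ is concave and nondecreasing on $[0,\infty)$ and constant on $[a\lambda,\infty)$. It has value $0$ and right derivative $\lambda>0$ at zero.
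- **A2.** For some $\mu\in(0,1)$, the function $p_\lambda(t)+\mu t^2/2$ is convex on $[0,\infty)$.

SCAD (Fan and Li, 2001) qualifies with $a>2$ and $\mu=1/(a-1)$. The minimax concave penalty (Zhang, 2010) qualifies with $a>1$ and $\mu=1/a$. The adaptive lasso, which Song et al. used in their numerical work, is not covered.

Adding and subtracting $\mu|\mathbf S\psi|^2/2$ in (2) shows that $F$ is strictly convex whenever

$$|\mathbf Xh|^2>\mu|\mathbf Sh|^2\qquad\text{for all }h\ne0. \tag{3}$$

The loss and the penalty act on the same linear forms, so (3) does not depend on how well conditioned $S$ is. Parekh and Selesnick (2015) use the same mechanism for tight frames.

### 3.2 Selection and Oracle Results

We impose three conditions on the data.

- **B1.** The treatment $A$ is uniform on $\{-1,1\}$ and independent of the history. Given the history and $A$, the error has mean zero and satisfies $Ee^{t\epsilon}\le e^{\sigma^2t^2/2}$ for all $t$.
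- **B2.** The matrices $EBB^T$ and $ESS^T$ are nonsingular. Every nonzero linear form $x$ in $B$ or in $S$ satisfies $E\exp\{x^2/(K^2Ex^2)\}\le2$.
- **B3.** For some $\kappa\in(0,1]$ and all $h$, we have $E[\,|h^TS|\,1\{\tau=0\}]\ge\kappa\rho(h)$.

Condition B3 is the spread condition. It says that an error outside $\mathcal L$ is visible among the non-responders. It does not require independent covariates, and the choice $B=S$ is allowed. The conditions and the fitted effects are unchanged if $S$ is replaced by $\Gamma S$ for an invertible matrix $\Gamma$.

The first theorem shows that all irrelevant directions are removed exactly. It allows some responders to have arbitrarily small effects.

**Theorem 1.** *Assume A1–A2 and B1–B3. There are constants $c,C>0$, depending only on $(K,\kappa,a,\mu)$, with the following property. Suppose that, for some $\Delta>0$,*

$$q+d+\log n\le cn,\qquad P(0<|\tau|<\Delta)\le c,\qquad C\sigma\sqrt{\frac{d+\log n}{n}}\le\lambda\le c\Delta. \tag{4}$$

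*Then, with probability at least $1-C/n$, the function $F$ is strictly convex, $\hat\psi\in\mathcal L$, and $\|\hat\psi-\psi_0\|\le C\lambda$. In particular, $\hat\tau_i=0$ for every $i\in\mathcal N$.*

If the nonzero effects are separated from zero, the penalty causes no bias.

**Theorem 2.** *The constants in Theorem 1 can be chosen so that the following also holds. Suppose, in addition to its hypotheses, that*

$$P(0<|\tau|<\Delta)=0,\qquad \sigma^2(k+\log n)\log n\le cn\Delta^2.$$

*Then, with probability at least $1-C/n$, we have $\hat\psi=\hat\psi^o$ and $\operatorname{sgn}\hat\tau_i=\operatorname{sgn}\tau_i$ for all $i$.*

### 3.3 Variance Estimation

For the first stage we add one condition.

- **B4.** The vector $Z$ is a subvector of $B$ of fixed dimension and includes an intercept. The eigenvalues of $EZZ^T$ are bounded away from zero and infinity, and $E\xi^4$ is bounded. The variance of $\epsilon$ given the history and $A$ is a fixed number $s^2>0$.

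When $q$ is proportional to $n$, the errors in the individual values $\hat\beta^TB_i$ do not vanish. We therefore use the residuals

$$\hat\xi_i=R_{1i}+Y_i-A_i\hat\tau_i+|\hat\tau_i|-\hat\theta^TZ_i.$$

Let $\hat{\mathcal L}=\{h:h^TS_i=0\text{ whenever }\hat\tau_i=0\}$, and let $\mathbf T$ be $\mathbf S$ times a basis matrix of $\hat{\mathcal L}$. Define

$$\mathbf D=(\mathbf I-\mathbf H)\mathbf A\mathbf T,\qquad M=\mathbf D^T\mathbf D,\qquad J=\mathbf Z^T\operatorname{diag}(\operatorname{sgn}\hat\tau_i-A_i)\mathbf T.$$

Let $\hat s^2$ be the second-stage residual sum of squares divided by $n-q-\dim\hat{\mathcal L}$. The variance estimator is

$$\hat V=(\mathbf Z^T\mathbf Z)^{-1}\Big\{\sum_i\hat\xi_i^2Z_iZ_i^T+\hat s^2JM^{-1}J^T\Big\}(\mathbf Z^T\mathbf Z)^{-1}.$$

It does not depend on the choice of basis.

**Theorem 3.** *Assume B4, and assume the hypotheses of Theorem 2 for all large $n$, with $K,\kappa,a,\mu,\sigma,\Delta$ and $k$ fixed. Then*

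$$\hat V^{-1/2}(\hat\theta-\theta_0)\to N(0,I)\quad\text{in distribution},\qquad \hat V=O_p(n^{-1}).$$

*If also $d\to\infty$, there is $c'>0$ such that $|\hat\theta^{HM}-\theta_0|\ge c'\sqrt{d/n}$ with probability tending to one.*

## 4 The Critical Dimension

### 4.1 A Phase Transition

To find the exact constant, we add noise variables to a fixed trial. We retain model (1) and condition B1.

- **C1.** The pair $(B,U)$ has fixed dimension and a fixed bounded law, with $EBB^T$ and $EUU^T$ nonsingular. The effect $\tau$ is a fixed linear function of $U$, with $0<\pi_0<1$ and $P(0<|\tau|<\Delta)=0$. The error has a fixed law with variance $s^2>0$.
- **C2.** The entries of $W\in\mathbb R^m$ are independent, with a common fixed symmetric sub-Gaussian law of variance one. The variables $(B,U)$, $W$, $A$ and $\epsilon$ are independent. We observe $S=\Gamma(U^T,W^T)^T$ for an unknown invertible $\Gamma$, and $d/n\to\delta\in(0,1)$.

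For example, Setting 3 of the simulations of Song et al. takes this form when independent random signs are appended to its tailoring variables.

Condition B3 holds here with $\kappa$ independent of $m$. Take $\Gamma=I$. By symmetry,

$$E|x+w^TW|\ge\max(|x|,E|w^TW|)\qquad(x\in\mathbb R).$$

Hölder's inequality bounds $E|w^TW|$ below by a multiple of $|w|$. Equivalence of norms handles the fixed-dimensional part $U$. This also shows that $\mathcal L=\mathcal L_U\times\{0\}$, where $\mathcal L_U$ is the kernel of $E[UU^T1\{\tau=0\}]$.

Let $G$ be standard normal and independent of $\epsilon$. Define

$$\phi_\lambda(t)=\pi_0E(|G-t\epsilon|-t\lambda)_+^2+(1-\pi_0)(1+t^2s^2),\qquad \delta^*(\lambda)=1-\min_{t\ge0}\phi_\lambda(t). \tag{5}$$

**Theorem 4.** *Assume B1 and C1–C2, and fix a penalty satisfying A1–A2 with $a\lambda<\Delta$.*

*(i) Suppose $\delta<\delta^*(\lambda)$ and $\mu<1-\delta$. With probability tending to one, $F$ is strictly convex, $\hat\psi=\hat\psi^o$, and $\operatorname{sgn}\hat\tau_i=\operatorname{sgn}\tau_i$ for all $i$. Hence $\|\hat\psi-\psi_0\|=O_p(n^{-1/2})$.*

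*(ii) Suppose $\delta>\delta^*(\lambda)$. There is $\eta>0$ such that, with probability tending to one, every global minimizer satisfies $\|\hat\psi-\psi_0\|\ge\rho(\hat\psi)\ge\eta$.*

*Both statements hold uniformly in $\Gamma$.*

We have $\phi_\lambda(0)=1$ and $\phi_\lambda'(0+)=-2\pi_0\lambda E|G|<0$. Also $\phi_\lambda>1-\pi_0$, and $\phi_\lambda(t)\to\infty$ as $t\to\infty$. These facts and the choice $t=\lambda^{-1/2}$ give

$$0<\delta^*(\lambda)<\pi_0,\qquad \delta^*(\lambda)\uparrow\pi_0\quad\text{as }\lambda\to\infty. \tag{6}$$

In particular, the condition on $\mu$ in (i) is automatic if $\mu\le1-\pi_0$.

For normal errors, the substitution $u=t\lambda(1+t^2s^2)^{-1/2}$ gives

$$1-\delta^*(\lambda)=\min_{0\le u<\lambda/s}\frac{1-\pi_0+\pi_0E(|G|-u)_+^2}{1-u^2s^2/\lambda^2}.$$

With $\pi_0=1/2$, the threshold is approximately 0.12, 0.27 and 0.40 at $\lambda/s=1$, $2$ and $4$.

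### 4.2 A Limit for All Estimators

No other method can pass the limit in (6). Consider the following family. Let $B=1$, $\beta_0=0$ and $U=\tau$. The effect is zero with probability $\pi_0$ and is otherwise uniform on $[\Delta,2\Delta]$. Let $W$ and $\epsilon$ be normal, with the independence in C2, and let $\Gamma$ range over the orthogonal matrices.

**Theorem 5.** *Fix $\Delta,s>0$ and $0\le\pi_0<1$ in this family, and let $d/n\to\delta>\pi_0$. There is $\eta>0$ such that, for all large $n$, every estimator $\check\psi$ based on $(S_i,A_i,Y_i)_{i\le n}$ satisfies*

$$\sup_\Gamma P(\|\check\psi-\psi_0\|\ge\eta)\ge\tfrac12.$$

*This remains true if the estimator is told $\mathcal N$.*

Conversely, let $0<\delta<\pi_0$. By (6), we can choose $\lambda$ with $\delta^*(\lambda)>\delta$. Take the minimax concave penalty with $a>1/(1-\delta)$. For every $\Delta>a\lambda$, Theorem 4 gives root-$n$ consistency uniformly over the same family.

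Thus $\pi_0$ is exactly the supremum of the ratios $d/n$ at which uniformly consistent estimation is possible for some fixed effect size. Convex PQ-learning attains every smaller ratio.

## 5 Discussion

A non-responder supplies an exact linear equation for $\psi_0$. There are about $\pi_0n$ such equations, and Theorem 5 shows that noisy outcomes cannot make up for a proportional shortage of them. Theorem 4 shows that individual selection reaches this count as the effects become large, without being told who the non-responders are.

The results need exact non-response and a dimension-free constant in B3. The latter excludes saturated models with many small strata. The Wald inference also needs a gap between zero and nonzero effects, and we claim no uniformity as that gap closes (see Leeb and Pötscher, 2008).

We have not analyzed a data-driven choice of $\lambda$. We also leave open the exact threshold with proportionally many main effects, and the best threshold achievable in polynomial time at a given effect size.

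## Appendix

We discard the null event on which $\ell^TS_i\ne0$ for some $\ell\in\mathcal L$ and $i\in\mathcal N$. In matrix expressions, $\epsilon$ is the vector of errors.

### A.1 A Preliminary Lemma

We use Theorem 5.39 of Vershynin (2012). Suppose an $n\times j$ matrix has independent rows with identity second-moment matrix and bounded sub-Gaussian norm. Then, with probability at least $1-2e^{-t}$, all its singular values are within $C_0\sqrt{j+t}$ of $\sqrt n$, where $C_0$ depends only on that bound.

We also use the standard net bound. A vector in $\mathbb R^j$ whose unit linear forms are sub-Gaussian at scale $\sigma$ has length at most $C_0\sigma\sqrt{j+t}$ with probability at least $1-e^{-t}$.

**Lemma 1.** *Put $\zeta=(1-\mu)/4$. Assume B1–B3 and (4), with $c$ small enough and $C$ large enough. With probability at least $1-C/n$, the following hold for all $b$ and $h$:*

$$(1-\zeta)n(\|b\|^2+\|h\|^2)\le|\mathbf Bb+\mathbf{AS}h|^2\le(1+\zeta)n(\|b\|^2+\|h\|^2), \tag{7}$$

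$$|\epsilon^T\mathbf Xh|\le\kappa\lambda\sqrt n\,|\mathbf Xh|/8, \tag{8}$$

$$\sum_{i\in\mathcal N}|h^TS_i|\ge n\kappa\rho(h)/2, \tag{9}$$

$$\#\{i:0<|\tau_i|<\Delta\}\le2\sqrt c\,n. \tag{10}$$

*Proof.* By B1, the second-moment matrix of $(B,AS)$ is block diagonal. By B2, its linear forms are sub-Gaussian relative to their $L^2$ norms, with constant $\sqrt2K$. The singular value bound gives (7).

Given the histories and treatments, apply the net bound to the projection of $\epsilon$ onto the columns of $\mathbf X$. Its length is at most $C_0\sigma\sqrt{d+\log n}$ with probability at least $1-1/n$. This gives (8). Hoeffding's inequality gives (10).

Both sides of (9) are homogeneous in $h$ and unchanged by adding an element of $\mathcal L$. We may therefore assume $\|h\|=\rho(h)=1$. Put

$$f_h=\min(|h^TS|,1/\kappa)\,1\{\tau=0\}.$$

Since $(|x|-1/\kappa)_+\le\kappa x^2/4$, condition B3 gives $Ef_h\ge3\kappa/4$. Symmetrization and contraction give

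$$E\sup_h\Big(Ef_h-n^{-1}\sum_if_{h,i}\Big)\le2\sqrt{d/n}\le\kappa/8.$$

By the bounded differences inequality, this supremum exceeds $\kappa/4$ with probability at most $\exp(-n\kappa^4/32)\le1/n$. This proves (9). ∎

Minimizing over $b$ in (7), and also taking $b=0$, gives

$$(1-\zeta)n\|h\|^2\le|\mathbf Xh|^2\le|\mathbf Sh|^2\le(1+\zeta)n\|h\|^2. \tag{11}$$

In particular, $|\mathbf Sh|\le2|\mathbf Xh|$. Moreover, if $\mathbf Xw\perp\mathbf X\mathcal L$, then

$$|\mathbf Xw|=\min_{\ell\in\mathcal L}|\mathbf X(w-\ell)|\le\sqrt{2n}\,\rho(w). \tag{12}$$

### A.2 Proof of Theorem 1

Work on the event of Lemma 1. Since $(1-\zeta)/(1+\zeta)>\mu$, inequality (11) implies (3). So $F$ is strictly convex and coercive.

By A1, $0\le p_\lambda\le a\lambda^2$. Put $h=\hat\psi-\psi_0$. The inequality $F(\hat\psi)\le F(\psi_0)$ and (8) give

$$\tfrac12|\mathbf Xh|^2\le\lambda\sqrt n\,|\mathbf Xh|+na\lambda^2.$$

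Hence $|\mathbf Xh|\le C_1\lambda\sqrt n$, where $C_1=2+\sqrt{2a}$. With (11), this proves the error bound.

Write $\hat\psi=\ell+w$ with $\ell\in\mathcal L$ and $\mathbf Xw\perp\mathbf X\mathcal L$. Since $\psi_0\in\mathcal L$, Pythagoras' theorem gives

$$|\mathbf S(\ell-\psi_0)|\le2|\mathbf X(\ell-\psi_0)|\le2C_1\lambda\sqrt n.$$

Let $\mathcal I=\{i\notin\mathcal N:|\ell^TS_i|\le a\lambda\}$, and take $c\le1/(2a)$. Each $i\in\mathcal I$ has either $0<|\tau_i|<\Delta$ or $|(\ell-\psi_0)^TS_i|\ge\Delta/2$. Therefore

$$\#\mathcal I/n\le2\sqrt c+16C_1^2c^2.$$

Consider the derivative of $F$ at $\ell$ in direction $w$. By orthogonality, the loss contributes $-\epsilon^T\mathbf Xw$. Responders outside $\mathcal I$ contribute nothing to the derivative of the penalty. Using convexity, then (8), (9), (12) and the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}
0\ge F(\ell+w)-F(\ell)&\ge-\epsilon^T\mathbf Xw+\lambda\sum_{i\in\mathcal N}|w^TS_i|-\lambda\sum_{i\in\mathcal I}|w^TS_i|\\
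&\ge n\lambda\rho(w)\Big\{\frac\kappa2-\frac{\sqrt2\kappa}8-\sqrt{\frac{8\,\#\mathcal I}{n}}\Big\}.
\end{aligned}$$

For small $c$, the expression in braces is positive. Thus $\rho(w)=0$ and $\hat\psi\in\mathcal L$. ∎

### A.3 Proof of Theorem 2

Form $\mathbf T$, $\mathbf D$ and $M$ as in Section 3.3, using a $\|\cdot\|$-orthonormal basis of $\mathcal L$. Denote the rows of $\mathbf T$ and $\mathbf D$ by $T_i^T$ and $D_i^T$. The oracle fitted effects satisfy

$$\hat\tau_i^o-\tau_i=T_i^TM^{-1}\mathbf D^T\epsilon. \tag{13}$$

On the event (7), the eigenvalues of $M/n$ lie in $[1/2,2]$. Given the histories and treatments, (13) is then sub-Gaussian with variance proxy at most $2\sigma^2|T_i|^2/n$. The net bound gives $\max_i|T_i|^2\le C_2(k+\log n)$ with probability at least $1-1/n$. A union bound now yields

$$\max_i|\hat\tau_i^o-\tau_i|\le C_3\sigma\sqrt{(k+\log n)\log n/n}\le\Delta/4$$

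with probability at least $1-C/n$.

Every responder thus has the correct fitted sign and $|\hat\tau_i^o|>a\lambda$. The total penalty is constant on a neighborhood of $\hat\psi^o$ in $\mathcal L$, so $\hat\psi^o$ is a local minimizer of $F$ on $\mathcal L$. By strict convexity it is the unique minimizer there. Theorem 1 places $\hat\psi$ in $\mathcal L$, so $\hat\psi=\hat\psi^o$. ∎

### A.4 Proof of Theorem 3

Consider either second-stage estimator, and let $x_i$ be the error in its fitted effect. Since $\mathbf Z^T\mathbf H=\mathbf Z^T$, the normal equations give

$$\mathbf Z^T\mathbf Z(\hat\theta-\theta_0)=\sum_iZ_i\{\xi_i+\epsilon_i-A_ix_i+|\tau_i+x_i|-|\tau_i|\}. \tag{14}$$

*The PQ estimator.* By Theorem 2 and (9), with probability tending to one the estimator is the oracle, all fitted signs are correct, and $\hat{\mathcal L}=\mathcal L$. We may therefore use the basis of Section A.3 and put the true signs in $J$. By (13), the right side of (14) equals

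$$\sum_iZ_i\xi_i+\sum_i\omega_i\epsilon_i,\qquad \omega_i=Z_i+JM^{-1}D_i. \tag{15}$$

Since $\mathbf Z^T\mathbf D=0$, we have $\sum_i\omega_i\omega_i^T=\mathbf Z^T\mathbf Z+JM^{-1}J^T$.

By Chebyshev's inequality, $\mathbf Z^T\mathbf Z/n$ and $J/n$ differ from bounded deterministic matrices by $o_p(1)$. The same is true of $M/n$. To see this, fix a unit vector $u$ and put

$$f=\min_{\|b\|\le2}\sum_i(A_iu^TT_i-b^TB_i)^2.$$

On the event (7), the unconstrained minimizer has $\|b\|\le2$, so $f=u^TMu$. Let $f_{(i)}$ and $b_{(i)}$ be the minimum and a minimizer with patient $i$ omitted. Then

$$0\le f-f_{(i)}\le(A_iu^TT_i-b_{(i)}^TB_i)^2.$$

The right side has a bounded second moment by B2 and independence. The Efron–Stein inequality gives $\operatorname{var}f=O(n)$, as required.

It suffices to argue along subsequences on which these deterministic matrices and $E\xi^2ZZ^T$ converge. Along such a subsequence, $n^{-1}\sum_i\omega_i\omega_i^T$ converges in probability to a deterministic positive definite matrix $\Omega$.

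We have $\max_i(|Z_i|+|T_i|)=O_p(\sqrt{\log n})$. Given the histories, $D_i=\sum_j(\mathbf I-\mathbf H)_{ij}A_jT_j$ is a Rademacher sum, and $\sum_j(\mathbf I-\mathbf H)_{ij}^2\le1$. Hoeffding's inequality gives $\max_i|\omega_i|=O_p(\log n)$.

Conditionally on histories and treatments, the Lindeberg theorem now gives the limit $N(0,s^2\Omega)$ for $n^{-1/2}\sum_i\omega_i\epsilon_i$. The first sum in (15) is measurable with respect to this conditioning. Its summands are centered with bounded third moments. The two normalized sums therefore have independent normal limits, with total covariance $\lim E\xi^2ZZ^T+s^2\Omega$.

It follows that $\hat\theta-\theta_0=O_p(n^{-1/2})$ and $\max_i|\hat\xi_i-\xi_i-\epsilon_i|=o_p(1)$. Consequently,

$$n^{-1}\sum_i\hat\xi_i^2Z_iZ_i^T=E\xi^2ZZ^T+s^2EZZ^T+o_p(1).$$

If $\Pi$ is a projection of rank $j$ determined by the histories and treatments, then $\epsilon^T\Pi\epsilon$ has conditional mean $s^2j$ and conditional variance $O(j)$. Hence $\hat s^2\to s^2$ in probability. So $n\hat V$ converges to the limiting covariance of $\sqrt n(\hat\theta-\theta_0)$, which proves the first assertion.

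*The hard-max estimator.* Let $\tilde\psi$ be the least squares estimator. Here $x=\mathbf S(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\epsilon$. By (11), the matrix multiplying $\epsilon$ has norm at most 2. With $\bar Z$ the sample mean, the intercept row of (14) gives

$$\bar Z^T(\hat\theta^{HM}-\theta_0)\ge\frac1n\sum_i\{\xi_i+\epsilon_i+(\operatorname{sgn}\tau_i-A_i)x_i\}+\frac1n\sum_{i\in\mathcal N}|x_i|.$$

The first term is $O_p(n^{-1/2})$. By (9), the second is at least $\kappa\rho(\tilde\psi)/2$. The vector $\mathbf X(\tilde\psi-\hat\psi^o)$ is a projection of $\epsilon$ of rank $d-k$ and is orthogonal to $\mathbf X\mathcal L$. Thus (12) gives

$$2n\rho(\tilde\psi)^2\ge|\mathbf X(\tilde\psi-\hat\psi^o)|^2=s^2d\{1+o_p(1)\}.$$

Since $|\bar Z|$ is bounded with probability tending to one, the second assertion follows. ∎

### A.5 Proof of Theorem 4

Let $\mathcal E\subset\mathbb R^n$ be nonempty, compact and convex, with $0\notin\mathcal E$. Its statistical dimension is

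$$\operatorname{sd}(\mathcal E)=n-E\operatorname{dist}^2(g,\operatorname{cone}\mathcal E),\qquad g\sim N(0,I_n).$$

We use the following case of Theorem I of Oymak and Tropp (2018). Let $\mathbf W$ be an $n\times m$ matrix with entries as in C2, where $m/n\to\delta$. Let $\mathcal E_n$ be deterministic sets of the above kind with $\liminf\operatorname{sd}(\mathcal E_n)/n>0$. Then

$$P(\mathcal E_n\cap\ker\mathbf W^T\ne\emptyset)\to\begin{cases}1,&\liminf\operatorname{sd}(\mathcal E_n)/n>\delta,\\0,&\limsup\operatorname{sd}(\mathcal E_n)/n<\delta.\end{cases} \tag{16}$$

We apply it conditionally on $(\mathbf B,\mathbf U,\mathbf A,\epsilon)$, with $g$ independent of the data. By equivariance, we may take $\Gamma=I$. Assertions about the sample below hold with probability tending to one.

*Step 1: reduction to geometry.* The oracle is a least squares fit of fixed dimension that does not involve $\mathbf W$. It is root-$n$ consistent. Since $U$ is bounded, every responder has the correct fitted sign and $|\hat\tau_i^o|>a\lambda$.

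Let $r$ be the oracle residual vector, and put $e=\mathbf Ar$. Then $|e-\mathbf A\epsilon|=O_p(1)$. The normal equations give $\mathbf Hr=0$ and $\mathbf U^Te\perp\mathcal L_U$. Define

$$\mathcal C=\{e-z:\ |z_i|\le\lambda1\{i\in\mathcal N\}\text{ for all }i\}.$$

For $x=\mathbf Sh$, the directional derivative at the oracle is

$$F'(\hat\psi^o;h)=-e^Tx+\lambda\sum_{i\in\mathcal N}|x_i|=-\min_{v\in\mathcal C}v^Tx. \tag{17}$$

The responders' penalties are already maximal, and $p_\lambda(t)\le\lambda t$. Hence

$$F(\hat\psi^o+h)-F(\hat\psi^o)\le\tfrac12|x|^2-\min_{v\in\mathcal C}v^Tx. \tag{18}$$

Put $\nu=s\sqrt{1-\pi_0}/4$. Every $v\in\mathcal C$ agrees with $e$ outside $\mathcal N$, so $|v|\ge2\nu\sqrt n$. For $0<\gamma\le\nu$, let

$$\mathcal E_-=\mathcal C\cap\ker\mathbf U^T,\qquad \mathcal E_+=\{v:\operatorname{dist}(v,\mathcal C)\le\gamma\sqrt n\}.$$

These sets are compact and convex, exclude zero, and are independent of $\mathbf W$.

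*Step 2: a lower bound for $\operatorname{sd}(\mathcal E_-)$.* Fix $t>0$ and $0<\lambda'<\lambda$. For $i\in\mathcal N$, let $z_i$ be the point of $[-\lambda',\lambda']$ nearest to $e_i-g_i/t$. Put $z_i=0$ otherwise. Replacing $e$ by $\mathbf A\epsilon$ changes $e-z$ by $O_p(1)$ in Euclidean norm. The law of large numbers therefore gives

$$n^{-1}|g-t(e-z)|^2\to\phi_{\lambda'}(t),\qquad n^{-1}\mathbf U^T(e-z)\to0$$

in probability. The second limit is zero because $e_i-z_i$ is an odd function of $(e_i,g_i)$, and $(A_i\epsilon_i,g_i)$ is symmetric given $U_i$.

The vector $\mathbf U^T(e-z)$ is exactly orthogonal to $\mathcal L_U$, because $z$ is supported on $\mathcal N$. The matrix $n^{-1}\sum_{i\in\mathcal N}U_iU_i^T$ vanishes on $\mathcal L_U$ and converges to an invertible operator on $\mathcal L_U^\perp$. So there is $b=o_p(1)$ with

$$\sum_{i\in\mathcal N}U_iU_i^Tb=\mathbf U^T(e-z).$$

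Put $z_i'=z_i+1\{i\in\mathcal N\}U_i^Tb$. Since $U$ is bounded, $\max_i|z_i'-z_i|=o_p(1)$. Thus $e-z'\in\mathcal E_-$, and

$$n^{-1}\operatorname{dist}^2(g,\operatorname{cone}\mathcal E_-)\le\phi_{\lambda'}(t)+o_p(1).$$

The left side is at most $|g|^2/n$, which is uniformly integrable, so we may average over $g$. Take $t$ to be a minimizer in (5), and let $\lambda'\uparrow\lambda$. This gives

$$\operatorname{sd}(\mathcal E_+)/n\ge\operatorname{sd}(\mathcal E_-)/n\ge\delta^*(\lambda)-o_p(1). \tag{19}$$

*Step 3: an upper bound for $\operatorname{sd}(\mathcal E_+)$.* Put $f_n(t)=n^{-1/2}\operatorname{dist}(g,t\mathcal C)$. The coordinatewise calculation in Step 2 gives $f_n(t)\to\phi_\lambda(t)^{1/2}$ in probability. The function $f_n$ has Lipschitz constant at most $\lambda+|e|/\sqrt n$, so the convergence is uniform on compact sets.

Also $f_n(t)\ge2\nu t-2$ for all $t\ge0$. Hence $f_n(t)-t\gamma\ge1$ for $t\ge3/\nu$. It follows that

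$$n^{-1/2}\operatorname{dist}(g,\operatorname{cone}\mathcal E_+)\ge\inf_{t\ge0}\{f_n(t)-t\gamma\}\ge\sqrt{1-\delta^*(\lambda)}-3\gamma/\nu-o_p(1).$$

Squaring positive parts and averaging over $g$ gives

$$\operatorname{sd}(\mathcal E_+)/n\le\delta^*(\lambda)+6\gamma/\nu+o_p(1). \tag{20}$$

*Step 4: proof of (i).* By (16) and (19), some $v\in\mathcal C$ is orthogonal to all columns of $\mathbf S$. By (17), every directional derivative of $F$ at $\hat\psi^o$ is nonnegative. It remains to verify (3).

We first check the rank, by the argument of Odlyzko (1988). Let $\alpha<1$ be the largest atom of an entry of $W$. A vector in a given $j$-dimensional subspace is determined by a suitable set of $j$ coordinates. So a column of $\mathbf W$, restricted to $\mathcal N$, lies in that subspace with probability at most $\alpha^{\#\mathcal N-j}$.

Since $\delta<\pi_0$, a union bound shows that these restricted columns are linearly independent modulo the restricted columns of $\mathbf U$. Consequently $\mathbf S$ has full column rank, and the constraints indexed by $\mathcal N$ define exactly $\mathcal L$.

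Let $\mathbf P$ and $\mathbf P'$ project onto the columns of $\mathbf S$ and $\mathbf W$, respectively. For fixed $b$, put $y_i=b^TB_i$. Then

$$|\mathbf{PAB}b|^2=\sum_iP_{ii}y_i^2+O_p(\sqrt n)=\sum_iP'_{ii}y_i^2+O_p(\sqrt n)=m\|b\|^2+O_p(\sqrt n).$$

The first equality is a variance bound for the independent signs $A_i$. The second holds because $\mathbf P-\mathbf P'$ is a projection of bounded rank. The third uses the independence of $\mathbf B$ and $\mathbf W$.

Since $q$ is fixed, the squared operator norm of $\mathbf{PAH}$ tends to $\delta$. Uniformly in $x=\mathbf Sh$,

$$|\mathbf Xh|^2=|x|^2-|\mathbf{HAP}x|^2\ge\{1-\delta-o_p(1)\}|x|^2.$$

As $\mu<1-\delta$, this proves (3) and hence (i).

*Step 5: proof of (ii).* Choose $\gamma$ with $\delta^*(\lambda)+6\gamma/\nu<\delta$. By (16), (19) and (20), the set $\mathcal E_+$ misses $\ker\mathbf W^T$.

The projection of $\mathcal C$ onto the columns of $\mathbf W$ is therefore a convex set at distance at least $\gamma\sqrt n$ from zero. Rescale its point of smallest norm to length $\gamma\sqrt n$. This gives a vector $x=\mathbf Sh$ with $v^Tx\ge\gamma^2n$ for all $v\in\mathcal C$. By (18), every global minimizer satisfies

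$$F(\hat\psi)\le F(\hat\psi^o)-\gamma^2n/2.$$

Since $\mathbf B^T\mathbf{AU}=O_p(\sqrt n)$ and $\mu<1$, condition (3) holds on $\mathcal L$. As in Section A.3, $\hat\psi^o$ minimizes $F$ on $\mathcal L$.

Write $\hat\psi=\ell+w$ with $\ell\in\mathcal L$ and $\|w\|=\rho(\hat\psi)$. The residual vector at $\hat\psi$ has squared length at most $2F(\hat\psi^o)\le C_4n$. Expanding the loss and using the Lipschitz bound on the penalty gives

$$\gamma^2n/2\le F(\ell)-F(\hat\psi)\le(\sqrt{C_4}+\lambda)\sqrt n\,|\mathbf Sw|+\tfrac12|\mathbf Sw|^2.$$

So $|\mathbf Sw|$ is at least a positive multiple of $\sqrt n$. The singular value bound gives $|\mathbf Sw|\le C_5\sqrt n\,\|w\|$, and (ii) follows. ∎

### A.6 Proof of Theorem 5

The law of the data depends on $\Gamma$ only through its first column, which is the unit vector $\psi_0$. Give $\psi_0$ the uniform prior on the sphere, and condition on $\mathcal N$ and the data of the non-responders.

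Given $\mathcal N$, the joint law of $\psi_0$ and $(S_i)_{i\in\mathcal N}$ is invariant under simultaneous orthogonal transformations, and $\psi_0\perp S_i$ for $i\in\mathcal N$. The treatments and outcomes of these patients are independent of those vectors. Hence the conditional law of $\psi_0$ is uniform on the unit sphere of the orthogonal complement of $\operatorname{span}\{S_i:i\in\mathcal N\}$. With probability tending to one, the dimension $j$ of this space satisfies $j-1\ge(\delta-\pi_0)n/2$.

A Euclidean ball of radius $\gamma<1$ has conditional probability at most $\gamma^{j-1}$. Indeed, the part of the sphere that it contains lies on the boundary of its intersection with the unit ball, and surface area is monotone on convex bodies.

Let $Q$ be the law under which $S\sim N(0,I_d)$, the sign $A$ and $Y\sim N(0,s^2)$ are independent. For every $\psi_0$, the law of one responder has Kullback–Leibler divergence from $Q$ equal to

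$$C_6=\mathrm{KL}\{\mathrm{Unif}[\Delta,2\Delta]\,\|\,N(0,1)\}+\frac{E(\tau^2\mid\tau\ne0)}{2s^2}.$$

This constant is finite and does not depend on $d$.

If the responders' data were drawn from $Q$, any estimator would be conditionally independent of $\psi_0$. It would then be within $\gamma$ of $\psi_0$ with probability at most $\gamma^{j-1}$. Apply the data-processing inequality to this event, as in the proof of Fano's inequality. The actual conditional probability is at most

$$\frac{nC_6+\log2}{(j-1)\log(1/\gamma)}.$$

For a small fixed $\gamma$, this is at most $1/4$ on the event $j-1\ge(\delta-\pi_0)n/2$. The prior average of $P(|\check\psi-\psi_0|>\gamma)$ is therefore at least $3/4-o(1)$. Finally, $\|h\|^2\ge\min(1,E\tau^2)|h|^2$, which gives the theorem. ∎
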